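\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{How Much Can Symmetry Help Black-Box Descent?\\
Approximate Sections for All Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $Q_G(\varepsilon)$ of evaluations needed to lower an arbitrary, possibly discontinuous, cost that is invariant under a compact group $G\subset O(n)$, when the low-cost region contains a ball of radius $\varepsilon$.

Our main theorem shows that all the savings due to symmetry come, up to a polynomial in the exponent, from linear dimension reduction. For every $G$ there is a subspace of dimension at most $(\log Q_G(\varepsilon/C))^C$ that passes within $\varepsilon$ of every orbit in the unit ball, where $C$ is an absolute constant. Thus the metric entropy of an orbit space is polynomially equivalent to the dimension of its smallest approximate section.

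We also determine the largest possible savings. If the orbit space has dimension $k$, then $Q_G(\varepsilon)\ge k^{c/\varepsilon}$ for $k^{-c}\le\varepsilon\le c$, and signed permutations attain this bound up to the constant in the exponent. Finally, every unit orbit lies within $C/\sqrt{\log k}$ of a hyperplane. This extends a theorem of Green from finite groups to all compact groups. The proofs use the classification of finite simple groups.
\end{abstract}

\tableofcontents

\section{Introduction}

Task costs such as error rates are often discontinuous and can only be evaluated. Sometimes the only thing known about them is a symmetry. Osipov~\cite{osipov} asked whether this knowledge can be used to deform a signal $S$ so that its cost decreases. He proposed searching in the normal space $N_S$ to the orbit of $S$. In a finite-dimensional model, this lowers the dimension of the search by the dimension of the orbit.

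Symmetry can do much more than this count suggests. The orbits of the permutation group on $\R^n$ have dimension zero. Yet a sorted vector is close to a step function with few steps, and at fixed accuracy polynomially many trials replace exponentially many. For cyclic shifts, whose orbits also have dimension zero, exponentially many trials are still needed.

We therefore ask: \emph{for an arbitrary compact group, how much can symmetry reduce the work of black-box descent, and by what mechanism?}

\medskip
The setting consists of:
\begin{itemize}
\item a Euclidean space $V$ of discretized signals;
\item a known compact group $G$ of linear isometries of $V$;
\item an unknown invariant cost $W:V\to\R$, with no regularity, accessed through its values.
\end{itemize}

\paragraph{Main mechanism.}
An \emph{approximate section} is a subspace that passes close to every orbit. If there is one of small dimension, it suffices to search it. We prove the converse. A group that permits a fast search must, apart from a piece of small dimension, be able to diagonalize a few large matrices and sort a few long lists independently of each other. These operations produce the section.

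\section{Results Overview}

We prove the following for every compact group, with absolute constants.
\begin{itemize}
\item The logarithm of the optimal number of queries and the least dimension of an approximate section are polynomially equivalent (Theorem~\ref{thm:section}).
\item A fixed list of points in that section, independent of the cost, yields a cost-reducing deformation in $N_S$ whenever a robust one exists (Corollary~\ref{cor:descent}).
\item If the orbit space has dimension $k$, at least $k^{c/\varepsilon}$ queries are needed. This is sharp up to the value of $c$ (Theorem~\ref{thm:lower}).
\item Every signal has a symmetry-breaking direction that is orthogonal to its \emph{entire} orbit, up to the optimal error $C/\sqrt{\log k}$ (Theorem~\ref{thm:width}).
\end{itemize}

\section{Related Work}

\paragraph{Gains from invariance.}
The benefit of symmetry has been quantified for kernel regression~\cite{bvb,tj}, for generalization of neural networks~\cite{sik}, and for Bayesian optimization~\cite{bcb}. The gains there are expressed mainly through the order of the group, or the dimension and volume of the quotient. We allow the dimension to be arbitrarily large compared with $1/\varepsilon$.

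\paragraph{Sections of representations.}
Representations with a subspace meeting all orbits orthogonally are called polar. For connected groups they were classified by Dadok~\cite{dadok}. More general exact reductions are studied in~\cite{lr,got,gl}, and we use one of them as a first step. An exact reduction cannot go below the dimension of the orbit space, whereas an approximate section can be exponentially smaller.

\paragraph{Width of orbits.}
The closest earlier work is that of Green~\cite{green}, who proved Theorem~\ref{thm:width} for finite groups, answering a question of Gowers. Sah, Sawhney and Zhao~\cite{ssz} extended his result to higher codimension, again for finite groups. For compact groups, Gorodski, Lange, Lytchak and Mendes~\cite{gllm} proved that the quotient of a sphere of dimension at least two is a point or has diameter at least an absolute constant.

We take from Green the division into primitive and imprimitive groups, the use of the generalized Fitting subgroup, and the dyadic test vectors of Lemma~\ref{lem:sort}(b). Producing elements of small support by commutators is a classical device of Jordan and Bochert.

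\paragraph{Our contribution.}
Theorem~\ref{thm:section} is the main new result. To our knowledge it is new even for finite groups. The elementary bound, obtained from the span of a net, is exponentially weaker. Theorems~\ref{thm:lower} and~\ref{thm:width} only require finding one part of the representation where the group is ineffective. Theorem~\ref{thm:section} requires controlling all parts at once, including the ways in which their actions are linked.

\section{Analytic Framework}

\subsection{Geometric Setup}

Let $V$ be a Euclidean space of dimension $n\ge1$ with closed unit ball $B$, and let $G\subset O(V)$ be a closed subgroup, possibly finite or disconnected. For example, $V$ may be a finite sum of Laplace eigenspaces of a compact manifold on which $G$ acts by isometries. We write
\[
d_G(x,y)=\min_{g\in G}|x-gy|,\qquad N_S=T_S(G\cdot S)^\perp,\qquad k=\dim V/G=\min_S\dim N_S .
\]
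A subspace $U\subset V$ is an \emph{$\varepsilon$-section} if $\operatorname{dist}(G\cdot x,U)\le\varepsilon|x|$ for all $x\in V$. Let $w_G(\varepsilon)$ be the least dimension of an $\varepsilon$-section.

\subsection{Technical Specification}

\paragraph{Cost functional.}
Consider all invariant costs $W:V\to\{0,1\}$ that vanish on some closed ball of radius $\varepsilon$ centered in $B$. Let $Q_G(\varepsilon)$ be the least $Q$ such that some randomized adaptive algorithm, on every such cost, queries a zero within $Q$ evaluations with probability at least $1/2$.

\paragraph{Blocks.}
A \emph{block} is a nonzero subspace $Y$ whose $G$-translates are pairwise equal or orthogonal. Its \emph{block group} is the image in $O(Y)$ of its stabilizer. This stabilizer has index at most $n$ and contains the identity component $G^0$. A representation is \emph{primitive} if it has no proper block. Each irreducible summand of $V$ is the sum of the translates of a minimal block, whose block group is primitive. We fix such a decomposition of $V$ into \emph{primitive blocks}.

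\paragraph{Notational conventions.}
The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants. For $K\subset O(V)$, $\nu(K,\delta)$ is the logarithm of the least size of a $\delta$-net of $K$ in operator norm. The symmetric and alternating groups are $\Sym_m$ and $\Alt_m$, and $D_m\subset\R^m$ is the subspace of vectors with sum zero. For $K\subset O(Y)$, the wreath product $K\wr\Sym_N=K^N\rtimes\Sym_N$ acts on $Y^N$.

\section{Entropy functional}

Let $\cN_G(\varepsilon)$ be the least number of closed $d_G$-balls of radius $\varepsilon$ that cover $B$. Their centers may be taken in $B$. The \emph{entropy} of the action is $h_G(\varepsilon)=\log\cN_G(\varepsilon)$.

\subsection{Counting rules}

\begin{lemma}[Queries and entropy]\label{lem:query}
$\frac12\cN_G(2\varepsilon)\le Q_G(\varepsilon)\le\cN_G(\varepsilon)$.
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
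Let $G,K\subset O(V)$ be closed subgroups and $0<\delta\le1/2$.
\begin{itemize}
\item[(a)] Entropy does not increase if the group is enlarged or restricted to an invariant subspace. If $K\subset G$, then $h_K(\delta)\le h_G(\delta)+\log[G:K]$.
\item[(b)] If $\Xi\subset O(V)$ is finite and each element of $G$ is within $\delta$ of $K\Xi$, then $h_K(2\delta)\le h_G(\delta)+\log|\Xi|$. In particular,
\begin{equation}\label{eq:volume}
h_G(\delta)\ge n\log\frac1{2\delta}-\nu(G,\delta).
\end{equation}
\item[(c)] If $V$ is an orthogonal sum of $s$ nonzero invariant subspaces, then $h_G(\delta)\ge s\log\frac1{2\delta}$.
\item[(d)] If a block has $J$ translates and block group $H$, then
\[
\min\{J,\cN_H(9\delta)\}\lesssim1+h_G(\delta).
\]
\end{itemize}
\end{lemma}

\subsection{Sorting}

A \emph{sorting map of rank $r$} is an invariant map $\sigma$ from $V$ to nonincreasing nonnegative sequences such that
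\[
|\sigma x|=|x|,\qquad|\langle x,y\rangle|\le\langle\sigma x,\sigma y\rangle,
\]
and whose image contains every such sequence of the form $(a_1,a_1,\dots,a_r,a_r,0,\dots)$. It is automatically $1$-Lipschitz. We use three examples:
\begin{itemize}
\item the sorted norms of the components in $m$ permuted orthogonal summands, of rank $\lfloor m/2\rfloor$;
\item the sorted row norms on $D_m\otimes\R^e$ under $\Sym_m\times O(e)$, of rank $\lfloor m/2\rfloor$;
\item the singular values of $M\times e$ matrices, of rank $\lfloor\min(M,e)/2\rfloor$, by von Neumann's trace inequality.
\end{itemize}
The entries are doubled so that the last example also covers traceless Hermitian and skew-symmetric matrices.

\begin{lemma}[Sorted sequences]\label{lem:sort}
Suppose that $G$ has a sorting map of rank $r\ge2$.
\begin{itemize}
\item[(a)] $h_G(\delta)\gtrsim\delta^{-1}\log r$ for $r^{-1/4}\le\delta\le c$. In particular, $\cN_G(\eta_0)\gtrsim r$ for an absolute $\eta_0>0$.
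\item[(b)] If $\sum_i|v_i|^2\le4$, there is a unit vector $u$ with $|\langle gv_i,u\rangle|\lesssim1/\sqrt{\log r}$ for all $g\in G$ and all $i$.
\end{itemize}
Moreover, the signed permutation group on $\R^k$, $k\ge2$, has entropy $\lesssim\delta^{-1}\log k$ at every scale $0<\delta\le1$.
\end{lemma}

\begin{lemma}[Sections for wreath products]\label{lem:wreath}
For closed $K\subset O(Y)$ and $0<\eta\le1/2$,
\[
w_{K\wr\Sym_N}(3\eta)\lesssim\dim Y\cdot\cN_K(\eta)\,\eta^{-1}\log^2(N/\eta).
\]
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Symmetry-Breaking Descent Theorems}

\subsection{Descent through a section}

\begin{theorem}[Approximate section theorem]\label{thm:section}
There is an absolute constant $C$ such that, for every $V$, every closed $G\subset O(V)$ and every $0<\varepsilon\le1/2$,
\[
\boxed{\quad
\frac{\log Q_G(2\varepsilon)}{\log(3/\varepsilon)}\ \le\ w_G(\varepsilon)\ \le\ \bigl(\log Q_G(\varepsilon/C)\bigr)^{C}.
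\quad}
\]
\end{theorem}

\begin{proof}[Proof sketch]
For the left inequality, search a net of the section. For the right one, call a quantity small if it is polynomial in the entropy. A large simple factor of $G^0$ can act on at most one large matrix and on few vectors, since a second matrix would create too many orbits. This part can be approximately diagonalized.

After passing to a subgroup whose index has small logarithm, the rest consists of a small subspace and a few families of small cells, permuted by alternating groups. Commutators of lifts of long prime cycles give elements supported on three cells. These allow us to sort each family without disturbing the others, and Lemma~\ref{lem:wreath} applies.
\end{proof}

The full proof is in Appendix~\ref{app:section}.

\begin{corollary}[Cost-independent descent]\label{cor:descent}
Let $0<\varepsilon\le1/2$. There is a list of at most $2Q_G(\varepsilon/4)$ points, spanning a space of dimension at most $(\log Q_G(\varepsilon/C))^C$, with the following property. Let $W:V\to\R$ be invariant and $S\in V$. Suppose that $W<W(S)$ on the closed $\varepsilon$-ball around some $y\in B$. Then the orbit of some point of the list contains a signal $S+r$ with
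\[
r\in N_S,\qquad|r|\le|y-S|+\varepsilon,\qquad W(S+r)<W(S).
\]
\end{corollary}

\begin{proof}
Take the centers of an optimal $\varepsilon/2$-cover. Replace each by a point of an optimal $\varepsilon/2$-section at $d_G$-distance at most $\varepsilon/2$. Some resulting point $z$ has $d_G(z,y)\le\varepsilon$, so $W(z)<W(S)$. Let $S+r$ be a point of $G\cdot z$ nearest to $S$. For every $\xi$ in the Lie algebra of $G$ we have $0=\langle\xi(S+r),S\rangle=-\langle r,\xi S\rangle$.
\end{proof}

\begin{remark}[Interpretation]
No such theorem holds for general sets. The unit ball of $\ell_1^n$ has Euclidean entropy $O_\varepsilon(\log n)$, but a subspace within $\varepsilon$ of all its points has dimension at least $(1-\varepsilon^2)n$. For groups, Theorem~\ref{thm:section} shows that descent takes quasipolynomially many queries at every fixed accuracy if and only if there are sections of polylogarithmic dimension at every fixed accuracy.
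\end{remark}

\subsection{Limits of symmetry}

\begin{theorem}[The largest possible gain]\label{thm:lower}
There are absolute constants $c,C>0$ such that, for $k\ge2$ and $k^{-c}\le\varepsilon\le c$,
\[
\boxed{\quad k^{c/\varepsilon}\ \le\ \min_{(G,V):\ \dim V/G=k}Q_G(\varepsilon)\ \le\ k^{C/\varepsilon}.\quad}
\]
The upper bound holds for signed permutations on $\R^k$.
\end{theorem}

\begin{theorem}[A globally normal direction]\label{thm:width}
Let $G\subset O(V)$ be closed, with $k=\dim V/G\ge2$. For every $S\in V$ there is a unit vector $u$ such that
\[
\boxed{\quad\max_{g\in G}|\langle gS,u\rangle|\le\frac{C|S|}{\sqrt{\log k}}.\quad}
\]
In particular, the quotient of the unit sphere has angular diameter at least $\pi/2-C/\sqrt{\log k}$.
\end{theorem}

The bound on the inner products is optimal already for finite groups~\cite{green}. Both theorems are proved in Appendix~\ref{app:limits}.

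\section{Conclusion}

For arbitrary invariant costs, the usefulness of a symmetry is governed by the dimension of an approximate section. This dimension determines the logarithm of the query complexity up to a polynomial and a constant change of accuracy. It can be exponentially smaller than the dimension of the normal space, but no group brings the number of queries below $k^{c/\varepsilon}$.

The exponent in Theorem~\ref{thm:section} is large, and we have not optimized it. We count queries and make no claim about running time. Our deformations range over $V$ and need not be generated by a prescribed family of Lie flows.

\paragraph{Future work.}
Three questions remain: (i) whether the exponent can be lowered to $1$, up to logarithmic factors; (ii) whether a section can be computed efficiently from generators of $G$; and (iii) whether the classification of finite simple groups can be avoided.

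\appendix

\section{Appendix: Proofs of the entropy lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
For the upper bound, query the centers of a cover. For the lower bound, take a maximal set of points $x_i\in B$ with pairwise $d_G$-distances greater than $2\varepsilon$. It has $P\ge\cN_G(2\varepsilon)$ elements. Choose $i$ uniformly and let $W$ vanish exactly where $d_G(\cdot,x_i)\le\varepsilon$. These zero sets are disjoint, and all answers before the first success equal $1$. So $Q$ queries succeed with probability at most $Q/P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For (a), project the centers of a cover to the invariant subspace, or translate them by coset representatives. For (b), translate them by $\Xi$. Taking $K$ trivial and comparing volumes gives~\eqref{eq:volume}. For (c), the norms of the components define an invariant $1$-Lipschitz map from $B$ onto the nonnegative part of the unit ball of $\R^s$, and we compare volumes again.

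For (d), take $A=\cN_H(9\delta)$ points of the unit ball of the block with pairwise $d_H$-distances greater than $9\delta$. After discarding at most one, all have norm at least $9\delta/2$. Put $p=\min\{J,\lfloor(A-1)/4\rfloor\}$, and assume $p\ge1$. By the Gilbert--Varshamov bound over four symbols, there are $e^{cp}$ sets $T$ of $p$ of these points, with $|T\setminus T'|\ge p/4$ for $T\ne T'$. Form $x_T\in B$ by placing translates of the vectors $p^{-1/2}a$, $a\in T$, in $p$ different blocks. Each element of $T\setminus T'$ contributes at least $(9\delta/2)^2/p$ to $|gx_T-x_{T'}|^2$, for any $g\in G$. Thus $d_G(x_T,x_{T'})>2\delta$, and $h_G(\delta)\ge cp$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
(a) Let $J=\lfloor\frac12\log_4r\rfloor$ and $1\le q\le r^{1/4}$. For $J\le j<2J$, split the integers in $(4^j,4^{j+1}]$ into $q$ nearly equal intervals, indexed by $0\le t<q$. Given bits $b_{jt}$, give the $t$-th interval the value
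\[
2^{-j}\Bigl(1-\frac{t+b_{jt}}{2q}\Bigr).
\]
Give the first $4^J$ coordinates the value $2^{-J}$. These sequences are nonincreasing and have norm $\lesssim\sqrt J$. Each differing bit contributes $\gtrsim q^{-3}$ to a squared distance. There are $e^{cJq}$ bit arrays that pairwise differ in at least a quarter of their places. After doubling and rescaling, we obtain $e^{cJq}$ points of $\sigma(B)$ with pairwise distances $\gtrsim1/q$. Take $q$ to be a small multiple of $1/\delta$.

(b) For $1\le j\le\log_2(2r)$, choose $u_j$ such that $\sigma u_j$ is the normalized indicator of the first $2^j$ coordinates. The Gram matrix $(2^{-|j-j'|/2})$ of these indicators has bounded norm. Hence $\sum_j\sum_i\langle\sigma v_i,\sigma u_j\rangle^2\lesssim1$, and some $u_j$ works.

For signed permutations it suffices to cover the nonincreasing nonnegative $x\in B$. There are $J\lesssim\log k$ dyadic intervals $[2^j,2^{j+1})$ of indices. Let $b_j$ be the least positive integer with $x_{2^j}\le b_j(2^jJ)^{-1/2}$. Since $\sum_j2^jx_{2^j}^2\le2$, we have $\sum_jb_j\le3J$, so there are at most $8^J$ choices of $(b_j)$. Monotone functions with values in $[0,1]$ have entropy $O(1/\eta)$ at scale $\eta$ in $L^2$ of any probability measure~\cite[Theorem~2.7.5]{vw}. Covering the $j$-th interval to accuracy $\delta/\sqrt J$ therefore costs entropy $O(b_j/\delta)$. Sum over $j$.
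\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wreath}]
Let $x\in Y^N$ be a unit vector. Replace components of norm below $\eta/\sqrt N$ by zero. Round the other norms down to powers of $1+\eta$. After acting by $K^N$, replace their directions by centers of a fixed optimal $\eta$-cover. The total error is at most $3\eta$, and the components now take at most
\[
q\lesssim\cN_K(\eta)\,\eta^{-1}\log(N/\eta)
\]
distinct values.

Fix a partition of $\{1,\dots,N\}$ by repeatedly removing $\lceil R/q\rceil$ of the $R$ remaining positions. It has at most $1+q\log N$ parts. Among any $R$ remaining components, some value occurs at least $\lceil R/q\rceil$ times. So we can fill the parts in order, using a single value in each. The vectors that are constant on each part form the required section.
\end{proof}

\section{Appendix: Primitive groups}\label{app:primitive}

\subsection{Results used}

Let $\F\in\{\R,\C,\mathbb H\}$ and $f=\dim_\R\F$. Write $U_\F(M)$ for $O(M)$, $U(M)$, $Sp(M)$, and $SU_\F(M)$ for $SO(M)$, $SU(M)$, $Sp(M)$. These groups have dimension $fM^2/2+O(M)$. We say that a group locally isomorphic to $SU_\F(M)$ has \emph{degree} $M$.

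\begin{enumerate}
\item[(F1)] If $K$ is a principal isotropy group, inclusion induces an isometry from $V^K/(N_G(K)/K)$ onto $V/G$, and the reduced action has trivial principal isotropy~\cite{lr,gl}.

\item[(F2)] For large $M$, a nontrivial real irreducible representation of dimension less than $cM^3$ of a compact connected group of degree $M$ is natural or square. This follows from Weyl's dimension formula; see also~\cite{lubeck}. The \emph{natural} representation is $\F^M$. The \emph{square} ones are the Hermitian or skew-Hermitian matrices with $X\mapsto gXg^*$, with any trivial summand removed, and for $\F=\C$ the symmetric or skew-symmetric matrices with $X\mapsto gXg^{\mathsf T}$. Each square representation has dimension $fM^2/2+O(M)$.

\item[(F3)] In multiples of natural or square representations, a classical group $\Gamma$ has $\nu(\Gamma,\delta)\le(1+\dim\Gamma)\log(C/\delta)$~\cite{szarek}. Every connected simple $\Gamma\subset O(d)$ has $\nu(\Gamma,\delta)\lesssim\dim\Gamma\cdot\log(d/\delta)$. For the latter, exponentiate a net in a ball of the Lie algebra; the diameter in the Killing metric and the Lipschitz constant of the representation are polynomial in $d$.

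\item[(F4)] A nonabelian finite simple group $\Gamma$ that is not alternating and has a nontrivial complex projective representation of degree at most $d$ satisfies $\log|\operatorname{Aut}\Gamma|\lesssim\log^2d$. This follows from the classification and~\cite{ls}. For large $m$, the only nontrivial irreducible projective representation of $\Alt_m$ of degree below $m^2/4$ is $D_m\otimes\C$~\cite{rasala,schur}.

\item[(F5)] A primitive permutation group of degree $N$ that does not contain $\Alt_N$ has order at most $4^N$~\cite{ps}.

\item[(F6)] If $p>2d+1$ is prime, every finite subgroup of $GL_d(\C)$ has a normal abelian Sylow $p$-subgroup~\cite{ft}.

\item[(F7)] A compact Lie group has a finite subgroup meeting every component~\cite{bs}. A subdirect product of finitely many nonabelian finite simple groups is a direct product of diagonal subgroups~\cite{scott}.
\end{enumerate}

The reduction (F1) preserves $k$, the entropy, and inner products maximized over orbits. A section for the reduced action is a section for $G$. By Lemma~\ref{lem:query}, it suffices to prove the upper bound in Theorem~\ref{thm:section} and the lower bound in Theorem~\ref{thm:lower} in terms of entropy. For these two bounds and for Theorem~\ref{thm:width}, we may therefore assume that
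\begin{equation}\label{eq:free}
\text{some vector of $V$ has trivial stabilizer.}
\end{equation}
In particular, $\dim G\le n$.

\subsection{Structure of a primitive block}

\begin{lemma}\label{lem:primitive}
Let $H\subset O(Y)$ be closed and primitive, with $d=\dim Y\ge2$. Then $H$ has a subgroup $H_*=A\Gamma_1\cdots\Gamma_t$ of index $\exp(O(\log^3d))$ with the following properties.
\begin{itemize}
\item The factors commute, and $A$ lies in a circle group $\{e^{\theta I}\}$ with $I^2=-1$, or in $\{\pm1\}$.
\item Each $\Gamma_i$ is a connected simple Lie group or a perfect central extension of some $\Alt_m$. The $\Gamma_i$ are permuted by $H$ and include all simple factors of $H^0$.
\item The representation of each $\Gamma_i$ on $Y$ is isotypic. The degrees $d_i\ge2$ of its complex constituents satisfy $\prod_id_i\le d$, so $t\le\log_2d$.
\end{itemize}
\end{lemma}

\begin{proof}
The real isotypic components of a closed normal subgroup are blocks. Hence every such subgroup acts isotypically. In particular, an abelian normal subgroup lies in $\{\pm1\}$ or in a circle as above, and its centralizer has index at most two.

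Let $\Gamma=[H^0,H^0]$. Its complex constituents agree up to complex conjugation, and each is a tensor product of nontrivial representations of all the simple factors. There are thus $t_0\le\log_2d$ factors. The subgroup $\Gamma C_H(\Gamma)$ has index at most $6^{t_0}t_0!$. The identity component $Z^0$ of $C_H(\Gamma)$ is abelian and normal in $H$. Let $Z$ be its centralizer in $C_H(\Gamma)$, and $b=[Z:Z^0]$. The transfer $z\mapsto z^b$ is a homomorphism $Z\to Z^0$. Its kernel $F$ is finite and normal in $H$, and $Z=FZ^0$.

Let $A_0$ be maximal among the abelian subgroups of $F$ that are normal in $H$. It is cyclic. Replace $F$ by $C_F(A_0)$, at a cost of index two. Now every characteristic abelian subgroup of $F$ lies in $A_0=Z(F)$. Let $P$ be the Fitting subgroup of $F$, and $E$ the product of its quasisimple components. Then $Z(P)=A_0$. Also $P$ has class at most two: if its class were $s\ge3$, the term $\gamma_{s-1}(P)$ of its lower central series would be abelian and noncentral. Every complex constituent of $P$ is faithful on $A_0$, so it has degree $|P/A_0|^{1/2}$. Hence $|P/A_0|\le d^2$, and the number of automorphisms of $P$ that are trivial on $A_0$ is at most
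\[
|\operatorname{Aut}(P/A_0)|\cdot|\operatorname{Hom}(P/A_0,A_0)|=\exp(O(\log^2d)).
\]

The tensor product argument applied to $\Gamma E$ gives the last item, and shows that $E$ has at most $\log_2d$ components. The generalized Fitting subgroup $PE$ contains its centralizer in $F$. So the elements of $F$ that centralize $P$ and induce inner automorphisms of $E$ form $A_0E$. By (F4), discarding the outer automorphisms of $E$ and its nonalternating components costs index $\exp(O(\log^3d))$. Take $A=A_0Z^0$.
\end{proof}

Define the \emph{size} of $\Gamma_i$ to be $\dim\Gamma_i$ in the Lie case and $m$ in the alternating case. In the latter case $m\lesssim d_i$. By (F3),
\begin{equation}\label{eq:size}
\nu(H_*,\delta)\lesssim\log d\cdot\log(d/\delta)\cdot\bigl(1+\max_i\operatorname{size}\Gamma_i\bigr),
\end{equation}
and likewise for any subproduct.

Suppose that $d$ is large and some alternating factor has $m\ge d^{0.8}$. It has no other conjugate, because $\prod_id_i\le d$. By (F4) and $\operatorname{Aut}\Alt_m=\Sym_m$, we then have
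\begin{equation}\label{eq:alternating}
Y=D_m\otimes\R^e,\qquad H\subset\Sym_m\times O(e).
\end{equation}

\section{Appendix: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:width}}\label{app:limits}

\begin{lemma}\label{lem:dichotomy}
Assume~\eqref{eq:free}, with $n$ large. There is a block $Y$, of dimension $d$ and with block group $H$, such that one of the following holds.
\begin{itemize}
\item[(i)] A subgroup of index at most $4$ in $H$ has a sorting map of rank at least $n^{0.01}$.
\item[(ii)] $d\ge n^{0.9}$ and $\nu(H,1/d)\le d^{0.9}$.
\end{itemize}
\end{lemma}

\begin{proof}
If there are at least $3n^{0.01}$ primitive blocks, their sorted norms give (i) with $Y=V$. Otherwise some primitive block $Y$ has $d\ge n^{0.9}$. If (ii) fails, then Lemma~\ref{lem:primitive} and~\eqref{eq:size} give a factor $\Gamma$ of size at least $d^{0.85}$. If it is alternating, \eqref{eq:alternating} gives (i).

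Otherwise $\Gamma$ has degree $M\ge d^{0.42}$ and at most two conjugates in $H$. So $\Gamma C_H(\Gamma)$ has index at most $4$. By (F2), $Y$ is a multiple of a natural or a square representation. Write the copies side by side as one matrix with $M$ rows. The centralizer acts by right unitary multiplication, so $\Gamma C_H(\Gamma)$ preserves singular values. This gives (i), unless $Y=\F^{M\times e}$ with $e<3n^{0.01}$. In that case $M\ge n^{0.88}$ and $\dim\Gamma>n$, contradicting~\eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:count}(a), $h_G\ge h_H-\log n$. In case (i), Lemma~\ref{lem:sort}(a) gives $h_G(\varepsilon)\ge c\varepsilon^{-1}\log n-\log(4n)$. In case (ii), \eqref{eq:volume} gives $h_G(\varepsilon)\ge n^{0.8}$ for $1/d\le\varepsilon\le1/10$. Hence, under~\eqref{eq:free}, there is an absolute $c_0>0$ with
\begin{equation}\label{eq:lower}
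h_G(\varepsilon)\ge c_0\,\varepsilon^{-1}\log n\qquad\text{for }n^{-c_0}\le\varepsilon\le c_0 .
\end{equation}
This range is empty unless $n$ is large. Since $n\ge k$, the lower bound follows. The upper bound is the last statement of Lemma~\ref{lem:sort}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We may assume~\eqref{eq:free}, $|S|=1$ and $n$ large. We choose $u$ in the block $Y$ of Lemma~\ref{lem:dichotomy}. Let $H_1$ be the subgroup in case (i), and $H_1=H$ in case (ii). The projection of $G\cdot S$ to $Y$ is a union of at most $4n$ orbits $H_1v_i$ with $\sum_i|v_i|^2\le4$. Indeed, the component of $S$ in each translate of $Y$ contributes at most four orbits.

In case (i), apply Lemma~\ref{lem:sort}(b). In case (ii), take $u$ uniformly at random on the unit sphere of $Y$. Spherical concentration and a union bound over a $1/d$-net of $H$ give, with positive probability,
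\[
\max_{g\in G}|\langle gS,u\rangle|\lesssim\sqrt{(d^{0.9}+\log n)/d}+1/d .
\]
Both bounds are $\lesssim1/\sqrt{\log n}\le1/\sqrt{\log k}$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:section}}\label{app:section}

If $U$ is an $\varepsilon$-section, an $\varepsilon$-net of $U\cap B$ is a $2\varepsilon$-net of $B$ for $d_G$. Such a net exists with at most $(3/\varepsilon)^{\dim U}$ points. This proves the left inequality. For the right inequality we need one more estimate.

\subsection{Linked matrices}

\begin{lemma}\label{lem:corner}
Let $q$ be a large even integer and $M\ge q$. Let $K$ be the group of maps $(X_i)\mapsto(gX_ik_i)$ of $\bigoplus_iY_i$, with a common $g\in U_\F(M)$. Here each $Y_i$ is of one of two kinds:
\begin{itemize}
\item rectangular, $Y_i=\F^{M\times e_i}$, with $k_i\in U_\F(e_i)$ arbitrary;
\item square, with $k_i=\lambda_ig^*$ or $\lambda_ig^{\mathsf T}$, where $\lambda_i$ is a unit scalar preserving $Y_i$.
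\end{itemize}
Suppose that either \emph{(i)} there are $q$ summands, all rectangular, or \emph{(ii)} there are two summands, each square or with $e_i\ge q$. Then $h_K(\delta)\gtrsim q^2$ for all $\delta\le c$.
\end{lemma}

\begin{proof}
Define a subspace $Y_0$ as follows. In case (i), keep the first $q$ entries of the first column of each summand, and regard them as one $q\times q$ matrix. In case (ii), keep the upper left $q\times q$ corner of each summand. Since $q$ is even, $Y_0$ has an element whose corners are unitary. Let $\mathcal X\subset Y_0$ be the ball of radius $1/2$ around it, in the maximum of the operator norms of the corners. All corners in $\mathcal X$ have singular values in $[1/2,3/2]$, and $\mathcal X$ lies in the Euclidean ball of radius $3\sqrt q$.

A standard Gaussian element of $Y_0$ has operator norm $O(\sqrt q)$ with probability at least $1/2$. Since $\dim Y_0$ is comparable to $q^2$, the volume of $\mathcal X$ is at least that of a Euclidean ball of radius $c\sqrt q$ in $Y_0$.

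Suppose that an element of $K$ moves $X\in\mathcal X$ to within $\delta\sqrt q$ of $X'\in\mathcal X$. The rows below the $q$-th show that the lower left block of $g$ satisfies $\|g_{21}\|_{HS}\le2\delta\sqrt q$. Since $g_{11}^*g_{11}=1-g_{21}^*g_{21}$, the corner $g_{11}$ is within $2\delta\sqrt q$ of $U_\F(q)$ in Hilbert--Schmidt norm. In case (ii), the same argument on columns applies to each $k_i$ of a rectangular summand. In case (i), the corners of the $k_i$ are $q$ scalars of modulus at most one.

Thus $X'$ is within $C\delta\sqrt q$ of the image of $X$ under a transformation made from these $q\times q$ unitaries and scalars. Let $b$ be the number of real parameters of such transformations. By (F3), all possible $X'$ lie in $(C/\delta)^{b+O(1)}$ Euclidean balls of radius $C\delta\sqrt q$. In both cases
\[
\dim Y_0-b=fq^2/2-O(q),\qquad\dim Y_0\le8q^2 .
\]
Covering $\mathcal X$ by sets of $d_K$-diameter $\delta\sqrt q$ therefore requires at least $(c/\delta)^{\dim Y_0}(\delta/C)^{b+O(1)}$ sets. For small $\delta$ this is at least $e^{cq^2}$. Rescale by $3\sqrt q$.
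\end{proof}

\subsection{Construction of the section}

Assume~\eqref{eq:free}. Fix a sufficiently small absolute constant $\delta_1$, and then a much smaller one, $\delta_0$. Put
\[
\delta=\delta_0\varepsilon,\qquad L=\max\{h_G(\delta),\ \log n,\ 1/\delta\}.
\]
Thus $L$ exceeds any required constant, including those depending on $\delta_1$. Call a quantity \emph{small} if it is at most $L^C$ for an absolute $C$. We first show that $w_G(\varepsilon)$ is small. Entropy counts are made at scale $\delta_1$ unless another scale is stated.

By Lemma~\ref{lem:count}(c), $V$ has $O(L)$ irreducible summands. Suppose that a block has $J$ translates, and that a subgroup of index $O(L)$ in its block group has a sorting map of rank $r$. Lemmas~\ref{lem:sort}(a) and~\ref{lem:count}(a),(d) give $\min\{J,r/L\}\lesssim L$. Hence
\begin{equation}\label{eq:few}
r\ge L^3\quad\Longrightarrow\quad J\lesssim L .
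\end{equation}

Set $T=L^{20}$. A simple factor of $G^0$ is \emph{large} if it has degree greater than $T$. In Steps 1--4, the blocks of $V$ are its primitive blocks.

\medskip\noindent\textbf{Step 1: One block.}
We claim that a block $Y$ on which some large factor acts nontrivially is one of the following:
\begin{itemize}
\item[(A)] a single square representation of a large factor;
\item[(B)] $\F^{M\times e}$ with $M,e>T$, where two large factors act as $SU_\F(M)\times SU_\F(e)$;
\item[(C)] $\F^{M\times e}$ with $e\le T/4$, where a large factor acts naturally on the left.
\end{itemize}
In each case no further large factor can act on $Y$, as it would not fit in the centralizer.

Let $d=\dim Y$, and let $H_*$ be as in Lemma~\ref{lem:primitive}. By Lemma~\ref{lem:count}(a), $h_{H_*}\lesssim L^3$. By~\eqref{eq:volume} and~\eqref{eq:size},
\begin{equation}\label{eq:dominant}
d\ge L^4\quad\Longrightarrow\quad\text{some factor of $H_*$ has size}\ \gtrsim d/L^2 .
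\end{equation}
This implication holds for every block. Let $\Gamma$ be a Lie factor of $H_*$ of largest degree $M>T$, and let $Z$ be the product of $A$ and the other factors. Alternating factors have size $\lesssim d/M$, so~\eqref{eq:dominant} gives $d\lesssim L^2M^2$. By (F2), $Y$ is a multiple of a square or a natural representation of $\Gamma$.

Suppose that it is $j$ copies of a square one. Then $j\lesssim L^2$, and the centralizer of $\Gamma$ has $\nu\lesssim L^4$. By~\eqref{eq:volume} and (F3),
\[
d\log\frac1{2\delta_1}\le\dim\Gamma\cdot\log\frac C{\delta_1}+O(L^4).
\]
For small $\delta_1$ this forces $j=1$, which is (A).

Now let $Y=\F^{M\times e}$, so that $Z\subset U_\F(e)$. Suppose that $e>T/4$, and put
\[
\mu=\min(M,e),\qquad\kappa=\mu e-\mu^2/2\ge\mu e/2 .
\]
Enlarge $\Gamma$ to $U_\F(M)$. The spaces $\F^{M\times e}/U_\F(M)$ and $\F^{\mu\times e}/U_\F(\mu)$ are isometric, compatibly with $Z$. Applying~\eqref{eq:volume} on $\F^{\mu\times e}$ gives
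\begin{equation}\label{eq:partner}
\nu(Z,\delta_1/2)\ge0.99f\kappa\log(1/\delta_1).
\end{equation}
By~\eqref{eq:size}, $Z$ has a factor $\Gamma'$ of size $\gtrsim\mu e/L^2$. Its alternating factors have size $\lesssim e$. So $\Gamma'$ is locally $SU_{\F'}(M')$, with
\[
\mu e/L^2\lesssim M'^2\le M^2 .
\]
It follows that $e/\mu\lesssim L^2$, and that $e$ is much smaller than $M'^2$. By (F2), $\F^e$ is a sum of $j$ natural representations of $\Gamma'$. Here $fe=jf'M'$, where $f'=\dim_\R\F'$, and so $j\lesssim L\sqrt{e/\mu}\lesssim L^2$. The centralizer of $\Gamma'$ on $\F^e$ has $\nu\lesssim L^4$. Thus~\eqref{eq:partner} and (F3) give
\[
0.98f\kappa\le\dim\Gamma'=\bigl(1+O(1/M')\bigr)\frac{feM'}{2j}.
\]
If $e>M$, this and $M'\le M$ imply $e\le1.04M$. So in all cases $\dim\Gamma'\ge0.9fe^2/2$. Since also $\Gamma'\subset U_\F(e)$, the number $M'/(je)=f/(j^2f')$ lies in $[0.8,1.1]$, and hence equals $1$. The case $(f,f',j)=(4,1,2)$ is impossible, because the commutant $M_2(\R)$ of $\Gamma'$ would contain $\mathbb H$. Hence $j=1$ and $\Gamma'=SU_\F(e)$.

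If $e>T$, this is (B). If $T/4<e\le T$, the second factor is not large, and still no further large factor acts. From now on we include this case in (C), which thus allows $e\le T$. With this convention the claim is proved. Call the blocks of types (A) and (B) \emph{big}.

\medskip\noindent\textbf{Step 2: Links between blocks.}
Let $q=2\lceil L^3\rceil$. We claim that a large factor $\Gamma$ acts nontrivially on fewer than $q$ blocks of type (C), and on at most one big block.

Otherwise, choose $q$ such blocks of type (C), or two big ones. Pass to the subgroup of $\Gamma C_G(\Gamma)$ that preserves each chosen block. Its index in $G$ is at most $2n^{q+1}$, so its entropy is $O(qL)$. On the chosen blocks it is contained in a group as in Lemma~\ref{lem:corner}. So its entropy is $\gtrsim q^2$, a contradiction.

Singular values and~\eqref{eq:few} show that there are $O(L^2)$ big blocks. To each one, attach all other blocks on which its one or two large factors act. We obtain $O(L^2)$ mutually orthogonal \emph{matrix pieces}. Each consists of one matrix, together with at most $qT$ vectors for each of its large factors. These factors act trivially outside their piece.

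Let $V'$ be the orthogonal complement of the matrix pieces. It is $G$-invariant. A large factor that acts nontrivially on $V'$ acts on $V$ by fewer than $qT$ natural representations. Its degree is at most $qT+2$, since otherwise every vector would have a nontrivial stabilizer. So every simple Lie factor acting on $V'$ has small dimension.

\medskip\noindent\textbf{Step 3: Sections for the matrix pieces.}
Consider a unit element of a matrix piece. It consists of an $M\times M'$ matrix $X$ and at most $e=\lceil qT\rceil$ vectors on each side. Put $s=2\lceil4e/\varepsilon^2\rceil$, which is small.

Suppose first that $\min(M,M')\le s+e$, say $M'\le s+e$. For type (A), the whole piece is small. For type (B), rotate the columns of $X$ and the vectors in $\F^M$ into the first $M'+e$ coordinates. This gives an exact section of small dimension.

Otherwise, use the unitary normal form of $X$: the singular value, spectral, Takagi or skew normal form. Write $X=X'\oplus X''$, where $X'$ is the $s\times s$ part carrying the largest singular values. Then $\|X''\|_{op}\le s^{-1/2}$. On each side, enlarge the $s$-dimensional subspace of $X'$ by exactly $e$ dimensions so that it contains the attached vectors. For type (A) there is one such choice, used on both sides. Rotate the enlarged subspaces to the first $s+e$ coordinates.

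The two off-diagonal blocks of $X$ now have rank at most $e$ and operator norm at most $s^{-1/2}$. Their total norm is at most $\sqrt{2e/s}\le\varepsilon/2$. The unitary groups of the remaining coordinates put the lower right block into normal form. This form is a list of real parameters, which those groups can permute. Determinants can be corrected in the first $s+e$ coordinates, so all these operations are realized by the large factors.

By Lemma~\ref{lem:wreath} with $Y=\R$, the list can be brought within $\varepsilon/2$ of a fixed subspace of small dimension. Add to this subspace all upper left corners, and all attached vectors supported in the first $s+e$ coordinates. If $X$ is required to be traceless, project the resulting space onto the piece. We obtain an $\varepsilon$-section of small dimension, using only elements that act trivially outside the piece.

It now suffices to find a small $\varepsilon$-section for $V'$. We can align the component in $V'$ first and the matrix pieces afterwards. Squared errors add, so the relative error remains at most $\varepsilon$.

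\medskip\noindent\textbf{Step 4: Reduction to permutations of small subspaces.}
By Step 2 and~\eqref{eq:dominant}, each block of $V'$ whose dimension $d$ exceeds a suitable fixed power of $L$ has an alternating factor with $m\gtrsim d/L^2$ and $m\ge d^{0.8}$. By~\eqref{eq:alternating}, it is $D_m\otimes\R^e$ with $e\lesssim L^2$. By~\eqref{eq:few}, there are $O(L^2)$ such blocks.

Let $G_0$ be the subgroup preserving each of them. Its index has small logarithm. Enlarge each such block to the representation $\R^m\otimes\R^e$ of $G_0$, and call the enlarged space $\widetilde V\supset V'$. The added dimension is small, so a product cover shows that the entropy of $G_0$ on $\widetilde V$ at scale $2\delta$ is at most a small number $L_1\ge L$. A section for $\widetilde V$ projects to a section for $V'$.

Split each enlarged block into its $m$ rows. Then $\widetilde V$ is an orthogonal sum of subspaces of small dimension, called \emph{atoms}, that are permuted by $G_0$. By Lemma~\ref{lem:count}(c), they form $O(L_1)$ orbits.

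\medskip\noindent\textbf{Step 5: Reduction to independent alternating groups.}
Set aside the orbits with at most $L_1^2$ atoms. For each other orbit, choose a maximal chain of invariant partitions, from the one-part partition to the partition into atoms. Consider the first partition with more than $L_1^2$ parts. Call its parts \emph{children}, and the parts of the preceding partition \emph{parents}. The total number of parents is small.

A child with $a$ atoms spans a block with a sorting map of rank $\lfloor a/2\rfloor$ and more than $L_1^2$ translates. By Lemmas~\ref{lem:count}(d) and~\ref{lem:sort}(a), $a\lesssim L_1$. So all children have small dimension.

By maximality of the chain, the stabilizer of a parent acts primitively on its $N$ children. Suppose that this action does not contain $\Alt_N$. The norms of the components in the children fill the nonnegative part of the unit ball of $\R^N$. By (F5) and a comparison of volumes, $N\lesssim L_1$.

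Let $G_1$ be the subgroup of $G_0$ that preserves every parent and permutes the children of each parent evenly. It is normal, and its index has small logarithm. If $N$ exceeds a suitable small threshold, $G_1$ induces on the children a nontrivial normal subgroup of $\Alt_N$ or $\Sym_N$ consisting of even permutations. So it induces $\Alt_N$.

Let $L_2$ be a small bound for the entropy of $G_1$ on $\widetilde V$ at scale $2\delta$. Let $D$ be a small integer bounding the number of parents times the largest dimension of a child. Choose a small $N_0$ that exceeds both the threshold above and $(DLL_2)^{10}$. Let $V_0$ be the sum of the orbits set aside and of the parents with at most $N_0$ children. It is $G_1$-invariant and has small dimension. We include all of $V_0$ in the section, and from now on replace $G_1$ by its image on the orthogonal complement of $V_0$.

The action on the remaining children is a subdirect product of alternating groups. By (F7), it is a product of diagonal subgroups. Since $\operatorname{Aut}\Alt_N=\Sym_N$, parents in the same diagonal have equivariantly bijective sets of children. Merge corresponding children into \emph{cells}. We obtain
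\[
\widetilde V=V_0\oplus\bigoplus_aV_a,\qquad V_a=\bigoplus_{t=1}^{N_a}Y_{a,t},\qquad\dim Y_{a,t}\le D,\qquad N_a>N_0 .
\]
The number of families $V_a$ is small, and $G_1$ induces the full product $\prod_a\Alt_{N_a}$ on the cells.

\medskip\noindent\textbf{Step 6: Elements supported on three cells.}
An element of $G_1$ is \emph{supported} on a set of cells if it is the identity on every other cell, in every family. We claim that each $3$-cycle in a family has a lift supported on its three cells.

Choose a prime $p$ with $2D+1<p\le4D+2$. Take two $p$-cycles in the family that have exactly one cell in common. By (F7), they lift to elements $g,g'$ of $p$-power order in a finite subgroup of $G_1$. Every cell outside the two cycles is preserved by $g$ and $g'$. On that cell they lie in a normal abelian Sylow subgroup, by (F6), so they commute there. Hence $b=[g,g']$ is supported on $2p-1$ cells. It induces a $3$-cycle on the cells.

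Since $N_a$ is much larger than $p$, some conjugate $b'$ of $b$ has a supporting set that meets that of $b$ in a single cell, which both elements move. Regard $b$ and $b'$ as permutations of the nonzero vectors of the cells. If the supports of two permutations meet in $\Delta$, then $bb'b^{-1}b'^{-1}$ is supported in $\Delta\cup b\Delta\cup b'\Delta$. So this commutator is supported on three cells, and it permutes them cyclically. Conjugating it proves the claim.

\medskip\noindent\textbf{Step 7: Each family is almost a wreath product.}
Fix a family, with cells $Y_1,\dots,Y_N$. Suppose that $g$ maps $Y_s$ to $Y_t$, where $s=t$ is allowed, and is the identity on two further cells $Y_u,Y_v$. Let $b$ be supported on $\{s,u,v\}$ and permute these cells cyclically. Then
\begin{equation}\label{eq:shrink}
gbg^{-1}b^{-1}\ \text{is supported on $\{s,t,u,v\}$ and agrees with $g$ on $Y_s$.}
\end{equation}
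Indeed, $gbg^{-1}$ is supported on $\{t,u,v\}$, and $g^{-1}$ fixes $b^{-1}Y_s$ pointwise.

Let $\mathcal G(s,t)$ be the set of isometries $Y_s\to Y_t$ that are restrictions of elements supported on at most four cells of this family. These sets are compact, and nonempty by Step 6. They are closed under inversion and under conjugation by $G_1$. By~\eqref{eq:shrink}, they are closed under composition. Identify every cell with $Y=Y_1$ by an element of $\mathcal G(1,t)$. Then all the sets $\mathcal G(s,t)$ become one compact group $K\subset O(Y)$. We record two consequences.

\smallskip
\emph{First, every element of $K\wr\Sym_{N-2}$, acting on $Y_3\oplus\dots\oplus Y_N$, is induced by an element supported on this family.} Two applications of~\eqref{eq:shrink} realize any element of $K$ on $Y_t$, $t\ge3$, with support $\{1,2,t\}$. Any permutation of the cells $3,\dots,N$ is induced by a product of the elements of Step 6, using the cells $1,2$ to correct its parity. The components of this product lie in $K$, and can then be corrected one at a time.

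\smallskip
\emph{Second, on this family $G_1\subset(K\wr\Sym_N)\cdot O(Y)$, where $O(Y)$ acts diagonally.} Let $g\in G_1$ induce the permutation $\pi$, with components $g_t:Y_t\to Y_{\pi t}$. Conjugating the identification $Y_1\to Y_t$ by $g$ gives $g_tg_1^{-1}\in\mathcal G(\pi1,\pi t)=K$.

\smallskip
By the second fact, Lemma~\ref{lem:count}(b) and (F3),
\[
h_{K\wr\Sym_N}(4\delta)\le L_3:=L_2+CD^2\log(1/\delta).
\]
Lemma~\ref{lem:count}(d) gives $\min\{N,\cN_K(36\delta)\}\lesssim L_3$. Since $N>N_0$ is much larger than $L_3$, the number $\cN_K(36\delta)$ is small. As $108\delta\le\varepsilon$, Lemma~\ref{lem:wreath} gives an $\varepsilon$-section of small dimension for $K\wr\Sym_{N-2}$. Add $Y_1\oplus Y_2$ to it.

By the first fact, each family can be aligned with its section without changing the other families. The sum of these sections and $V_0$ is an $\varepsilon$-section for $\widetilde V$. Together with Step 3, this proves
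\begin{equation}\label{eq:almost}
w_G(\varepsilon)\le\max\{h_G(\delta),\ \log n,\ 1/\delta\}^{C}.
\end{equation}

\medskip\noindent\textbf{Step 8: Removing the dependence on $n$ and $1/\delta$.}
By Lemma~\ref{lem:count}(c), we may assume $h_G(\delta)\ge4$. We may also assume $\delta\le c_0$, with $c_0$ as in~\eqref{eq:lower}. There are three cases.
\begin{itemize}
\item If $n^{-c_0}>c_0$, then $n$ is bounded, and $w_G(\varepsilon)\le n\le h_G(\delta)^C$.
\item If $\delta<n^{-c_0}\le c_0$, then~\eqref{eq:lower} gives $h_G(\delta)\gtrsim n^{c_0}$, and again $w_G(\varepsilon)\le n\le h_G(\delta)^C$.
\item If $\delta\ge n^{-c_0}$, then~\eqref{eq:lower} gives $L\lesssim h_G(\delta)$, and~\eqref{eq:almost} gives $w_G(\varepsilon)\le h_G(\delta)^C$.
\end{itemize}
By (F1), the bound $w_G(\varepsilon)\le h_G(\delta_0\varepsilon)^C$ holds without assumption~\eqref{eq:free}. Finally, Lemma~\ref{lem:query} gives $\log Q_G(\delta/2)\ge h_G(\delta)/2\ge2$. This proves Theorem~\ref{thm:section}.\qed

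\end{document}
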